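# Minimax-Optimal Reinforcement Learning for POMDPs with High-Dimensional Linear Function Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Yang and Wang (2022) showed that undercomplete partially observable Markov decision processes (POMDPs) with linear function approximations can be learned from polynomially many episodes, even with infinite state and observation spaces. We determine the leading term of this sample complexity in all parameters at once. Suppose that the transitions have rank $q$, the laws of two consecutive observations lie in a known space of dimension $d$, and the emission operators have left inverses of norm at most $\gamma$. For horizon $H$ and $A$ actions, we find an $\varepsilon$-optimal policy from $\tilde O(H^4\gamma^2qdA/\varepsilon^2)$ episodes, plus a term proportional to $\sqrt d$ and a term that is only polylogarithmic in $1/\varepsilon$. We prove a matching lower bound on instances that satisfy the structural assumptions of Cai, Yang and Wang. The minimax rate is therefore $\tilde\Theta(H^4\gamma^2qdA/\varepsilon^2)$ when $d$ and $1/\varepsilon$ exceed polynomial thresholds and $H$ and $\gamma$ exceed logarithmic ones.

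## 1 Introduction

An agent with a rich sensor needs function approximation, because it rarely sees the same observation twice. It also needs memory, because a single observation does not determine the state. Cai et al. (2022) proved that the two difficulties can be handled together. Their Theorem 4.2, with its confidence level substituted, gives an $\varepsilon$-optimal policy after
$$\tilde O\big(H^5A^6d_s^2d_o^3\gamma^6/(\alpha_{\mathcal K}^2\varepsilon^2)\big)\tag{1.1}$$
episodes. Here $d_s$ and $d_o$ are the sizes of known bases for state laws and for laws of three consecutive observations, and $\alpha_{\mathcal K}$ is an eigenvalue of a kernel matrix. Later work lowered several exponents, but left open which polynomial is the right one.

Two features of the existing analyses stand in the way. First, a confidence set whose radius reflects all parameters lets the entire estimation error fall on one action and one direction of the belief. Second, each step is explored in separate episodes, since a random action may spoil the rest of an episode. These features cost factors of $qA$ and $H$, respectively. To avoid both, one must learn every step from the same episodes, in which the actions are correlated with beliefs that the agent cannot compute.

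In this paper we remove both losses. Our algorithm uses
$$\tilde O\Big(\frac{H^4\gamma^2qdA}{\varepsilon^2}+\mathrm{poly}(q,A,H)\frac{\gamma^2\sqrt d}{\varepsilon^2}+\mathrm{poly}(q,d,A,H)\,\gamma^2\Big)$$
episodes, and we show that the first term is necessary. The algorithm needs no state basis, no condition on states given the future, and no kernel. It rests on the fact that linear relations among predictions can be measured from order $\sqrt d$ samples, although the predictions themselves take order $d$. These relations turn on-policy data into nearly unbiased loss estimates, which we pass to mirror descent.

The result is purely statistical. The lower-order polynomials have large degrees, so earlier bounds can be better when $d$ is small or $\varepsilon$ is large.

### 1.1 Related Work

Jin et al. (2020) gave a polynomial bound for tabular undercomplete POMDPs. Extensions to function approximation include Uehara et al. (2022), Zhan et al. (2022) and Liu et al. (2022b). The sharpest general bound we know is due to Chen et al. (2022). With returns scaled to $[0,H]$, it reads $\tilde O(H^4\gamma^2qA\log\mathcal N/\varepsilon^2)$, where $\mathcal N$ is a covering number. Our assumptions allow order $HqdA$ free parameters, in which case this is $\tilde O(H^5\gamma^2q^2dA^2/\varepsilon^2)$. Our leading term is smaller by a factor of $HqA$. Covering bounds can still be better for subclasses with fewer parameters, such as tabular ones.

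On the negative side, Chen et al. (2023) proved a tabular lower bound of order $H^3\gamma^2SA\sqrt O/\varepsilon^2$ in the same scale. Like theirs and that of Liu et al. (2022a), our hard instances are weakly revealing combination locks. We let the passwords depend on observations and place many locks in one episode. For fully observed low-rank MDPs, Huang and Cheng (2026) recently obtained matching bounds in terms of the size of a finite model class.

Several of our tools are borrowed. The Bellman residuals are a form of the finite-memory operators of Cai et al. (2022). Histories serve as instrumental variables in Hefny et al. (2015). Quadratic functionals are estimated from $\sqrt d$ samples in Kong and Valiant (2018) and Kong et al. (2020). Our calibration loop adapts the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Entropic mirror descent over history-dependent policies appears in Kozuno et al. (2021) and Bai et al. (2022), and Neu and Olkhovskaya (2020) combine exponential weights with a linear estimator shared across contexts.

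### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. For a positive operator $S$, we write $\|w\|_S^2=\langle w,Sw\rangle$. The notation $\tilde O$ hides polylogarithmic factors in $q,d,A,H,\gamma,1/\varepsilon,1/\delta$. All spaces are standard Borel, all functions are measurable, and densities refer to fixed $\sigma$-finite measures.

## 2 Preliminaries

### 2.1 Reinforcement Learning for POMDPs

A model $\theta$ has an initial density $\mu^\theta$, transition kernels $\mathcal T^\theta_h(s'\mid s,a)$ and emission kernels $\mathcal E^\theta_h(o\mid s)$. The true model $\theta^*$ belongs to a known class $\Theta$. An episode reveals $o_1,a_1,\dots,o_H,a_H,o_{H+1}$, and the known reward $r(o_h,a_h)$ lies in $[0,1]$. We assume $A,H\ge2$ and $\varepsilon\in(0,1]$. Define
$$\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1}),\qquad x_h=(o_h,o_{h+1}).$$
A generic pair is written $x=(o,o')$. A policy draws $a_h\sim\pi(\cdot\mid\tau_h,o_h)$.

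Let $J(\theta,\pi)$ be the expected total reward and let $v(\theta,\pi)=J(\theta,\pi)/H$. Let $\pi_\theta$ be optimal for $\theta$, and put $v_\theta=v(\theta,\pi_\theta)$. A policy $\pi$ is $\varepsilon$-optimal if $J(\theta^*,\pi)\ge Hv_{\theta^*}-\varepsilon$. A star marks quantities of the true model.

### 2.2 Linear Function Approximations

Let $p_h^\theta(\tau,a,\cdot)$ be the density of $x_h$ given $\tau_h=\tau$ when $a_h$ is set to $a$. Write $p^\theta_h(\tau)$ for the tuple of these $A$ densities. An *instrument* is a policy $\pi$ together with a bounded function $f$ of $\tau_h$. Its *moment* is
$$w^\theta_h(\pi,f)=\mathbb E^\theta_\pi\big[f(\tau_h)\,p_h^\theta(\tau_h)\big].$$
Let $\mathcal P^\theta_h$ be the span of all moments. We set $p_h^\theta(\tau)=0$ on the null set of histories where it is undefined or outside $\mathcal P^\theta_h$. Let $\mathcal F^\theta_h$ be the span of the densities $\mathcal T^\theta_{h-1}(\cdot\mid s,a)$, with $\mathcal F_1^\theta$ spanned by $\mu^\theta$.

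**Assumption 2.1 (Linear Function Approximations).** There is a known space $W\subset L^1(\mathcal O^2)$ of dimension at most $d$ such that $\mathcal P_h^\theta\subset W^A$ and $\dim\mathcal F_h^\theta\le q$ for all $(h,\theta)\in[H]\times\Theta$.

Beliefs given $\tau_h$ lie in $\mathcal F^\theta_h$, so $\dim\mathcal P^\theta_h\le q$.

**Assumption 2.2 (Undercompleteness).** For all $(h,\theta)\in[H]\times\Theta$ there is a function $z_h^\theta$ with $\sup_o\int|z^\theta_h(s,o)|\,ds\le\gamma$ such that
$$\iint z_h^\theta(s,o)\,\mathcal E^\theta_h(o\mid s')\,\varphi(s')\,ds'do=\varphi(s)\qquad\text{for all }\varphi\in\mathcal F^\theta_h.$$

Necessarily $\gamma\ge1$. Appendix A shows that the assumptions of Cai et al. (2022) imply ours with $q\le d_s$ and $d\le(d_s+1)d_o$.

## 3 Algorithm

Section 3.1 introduces Bellman residuals and a coarse pilot model. Section 3.2 estimates moments from on-policy data, and Section 3.3 gives the full algorithm. The parameters are
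$$\iota=\log(2qdAH\gamma/\varepsilon),\quad m=\lceil C_0q\iota\rceil,\quad P=100mAH,\quad K=P^{C_1},$$
$$\eta=\min\Big\{\frac{\varepsilon}{C_2H^2\gamma},\frac1{Kd}\Big\},\quad \eta'=\frac\eta K,\quad\beta=P^2\eta,\quad\zeta=\Big(\frac{\eta}{Kd}\Big)^4,\quad t=\frac1{(Kd)^2},$$
$$b=P^5,\quad\xi=P^{-8},\quad\alpha=P^{-2},\quad\lambda=\frac{\iota}{K\eta},\quad D=mAd+P^{14}.$$
Let $n$ be the least multiple of $Hm$ that is at least $\iota D/(K\eta^2)$. The large absolute integers $C_1,C_2$ are fixed first, and then $C_0$. The exponent in $P^{O(1)}$ never depends on these three constants, so $K$ dominates every such factor.

### 3.1 Bellman Residuals and the Pilot Model

For a bounded function $G(a,x)$ and $w\in W^A$, write $G\cdot w=\sum_a\int G(a,x)w_a(x)\,dx$.

**Lemma 3.1.** Fix $\theta$, $\pi$ and a function $R$ of the trajectory with values in $[0,1]$. There are functions $g_h(\tau,a,x)\in[-1,1]$ such that $G_h(\tau,a,x)=\pi(a\mid\tau,o)g_h(\tau,a,x)$ satisfies
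$$G_h(\tau)\cdot w=0\quad\text{for all }\tau\text{ and all }w\in\mathcal P^\theta_h,\tag{3.1}$$
$$\mathbb E^\theta_\pi R-\mathbb E^*_\pi R=2\gamma\sum_{h=1}^H\mathbb E^*_\pi\big[G_h(\tau_h)\cdot p^*_h(\tau_h)\big].\tag{3.2}$$

We write $g_h^\theta$ and $G_h^\theta$ when $\pi=\pi_\theta$ and $R$ is the total reward divided by $H$.

**Lemma 3.2.** From $(Pd)^{O(1)}\gamma^2/t^2$ episodes one can find, with probability at least $0.99$, a model $\theta_0\in\Theta$ whose trajectory law is within total variation $t$ of the true law under every policy.

A superscript $0$ refers to this *pilot* model. By Lemma F.1, we can then fix a positive probability density $\kappa$ on $\mathcal O^2$ such that
$$p_h^0(\tau,a,x)\le P\kappa(x),\qquad w(x)^2\le2d\,\kappa(x)^2\int w^2/\kappa\quad(w\in W).\tag{3.3}$$
Equip $\mathcal H=W^A$ with $\langle w,w'\rangle=\sum_a\int w_aw'_a/\kappa$. Define $e_{a,x}\in\mathcal H$ by $\langle e_{a,x},w\rangle=w_a(x)/\kappa(x)$, so that $\|e_{a,x}\|^2\le2d$. The Cauchy–Schwarz inequality gives
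$$|G\cdot w|\le\|w\|\quad\text{whenever }\textstyle\sum_a|G(a,x)|\le1\text{ for all }x.\tag{3.4}$$
Comparing with the pilot, we obtain for every policy
$$\mathbb E^*_\pi\langle e_{a_h,x_h},w\rangle^2\le(P+2dt)\|w\|^2\le2P\|w\|^2.\tag{3.5}$$

A *direct sample* of an instrument $(\pi,f)$ runs $\pi$ before step $h$, takes $a_h$ uniformly at random, and returns $Af(\tau_h)e_{a_h,x_h}$. Its mean is $w_h^*(\pi,f)$.

### 3.2 Moment Estimation

The constructions below are carried out for every step, and we often omit the index $h$.

**Bases.** The algorithm keeps a list of instruments for each step, called its *basis*, which is initially empty. Let $M=(M_j)_j$ be their true moments. We write $Mc=\sum_jc_jM_j$ and $\|M\|^2=\sum_j\|M_j\|^2$. When an instrument joins the basis, we store the mean $\bar M_j$ of $n_1=\lceil d/(P\eta^2)\rceil$ fresh direct samples. The confidence set is
$$\mathcal C=\{\theta\in\Theta:\ \mathrm{dist}(\bar M_{h,j},\mathcal P^\theta_h)\le\beta\text{ for all }h,j\}.$$

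Let $\rho$ be a finitely supported distribution on $\mathcal C$. Define $\pi_\rho(a\mid\tau,o)$ and $\bar G(\tau)$ as averages of $\pi_\theta(a\mid\tau,o)$ and $G^\theta_h(\tau)$. The weight of $\theta$ is proportional to $\rho(\theta)$ times the probability that $\pi_\theta$ takes the actions in $\tau$. If all these products vanish, we use the weights $\rho$. Running $\pi=\pi_\rho$ is equivalent to drawing $\theta\sim\rho$ and running $\pi_\theta$.

Abbreviate $w(f)=w_h^*(\pi,f)$. Section 5 gives a cheap test that either declares $f$ *new* or returns coordinates $\hat c(f)$ with $w(f)\approx M\hat c(f)$.

**Calibration.** We next build a substitute $c(\tau)$ for the unknown coordinates of $p^*(\tau)$. Put
$$\tilde p(\tau,a,x)=p^0(\tau,a,x)+\kappa(x)/H,\qquad\bar c=c\min\{1,b/|c|\},\qquad\sigma^2=\mathbb E^0_\pi|c|^2.$$
Start from $c=0$. Each *pass* draws fresh data and tests the instruments
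$$f^{(1)}_j=\frac{c_j(\tau)}{\max\{1,\sigma\}},\qquad f^{(2)}_j=\frac{\bar G(\tau)\cdot\bar M_j}{\beta},$$
$$f^{(3)}_{a,x}=\bar G(\tau,a,x),\qquad f^{(4)}_{j,a,x}=\frac{\bar c_j(\tau)\,\pi(a\mid\tau,o)\,\kappa(x)}{bH\,\tilde p(\tau,a,x)}.$$
Types 2–4 are bounded by one. For type 2 this follows from (3.1), (3.4) and the definition of $\mathcal C$.

An instrument is *flagged* if it is declared new, or if it has type 2–4 and $|\hat c(f)-\mathbb E_\pi^0[fc]|>2\xi$. A point $x$ is flagged if an instrument indexed by $x$ is flagged. The pass then proceeds as follows.

1. If an instrument of type 1 or 2 is flagged, select one, preferring type 1.
2. Otherwise, if the flagged points have $\kappa$-mass above $\zeta$, draw one of them according to $\kappa$ and select a flagged instrument there.
3. If nothing is selected, calibration ends.
4. If the selected $f$ is new, add $(\pi,f)$ to the basis and abandon the calibration. Otherwise replace $c$ by $c+\xi fy$, where $y$ is the unit vector along $\hat c(f)-\mathbb E^0_\pi[fc]$, and start another pass.

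**The estimator.** After calibration, define the tuple $u(\tau,a,x)=(\bar c_j(\tau)\kappa(x)e_{a,x}/\tilde p(\tau,a,x))_j$. It satisfies
$$\langle u(\tau,a,x),M'\rangle=\frac{(M'\bar c(\tau))_a(x)}{\tilde p(\tau,a,x)},\qquad\|u\|\le bH\sqrt{2d}.$$
Define an operator $\hat\Lambda$ on tuples by
$$\langle M',\hat\Lambda M''\rangle=bH\sum_{j,a}\int M'_{j,a}(x)\,\big(M''\hat c(f^{(4)}_{j,a,x})\big)_a(x)\,\frac{dx}{\kappa(x)},\tag{3.6}$$
where $\hat c$ is set to zero at flagged points.

Run $\pi$ for $n$ episodes and let $\hat u_h$ be the mean of $u_h(\tau_h,a_h,x_h)$. These episodes are shared by all steps. For each $(h,j)$, let $\tilde M_{h,j}$ be the mean of $n/(Hm)$ fresh direct samples of the basis instrument. The estimator is
$$\hat M_h=(\hat\Lambda_h+\alpha I)^{-1}(\hat u_h+\alpha\tilde M_h).\tag{3.7}$$

### 3.3 Optimistic Exploration by Mirror Descent

We represent each $\theta\in\mathcal C$ by a measure on a disjoint union of components. Each component is a simulated experiment that runs $\pi_\theta$ in the pilot model and records random signs in $\{-1,1\}$.

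- **Type I**, of mass 1, records the trajectory and conditionally independent signs $\epsilon_h$ with means $g^\theta_h(\tau_h,a_h,x_h)$.
- **Type II**, of mass $1/H$ for each $h$, records $\tau_h$, an independent pair $x_h\sim\kappa$, an action $a_h\sim\pi_\theta(\cdot\mid\tau_h,o_h)$, and a sign $\epsilon_h$ with mean $g_h^\theta(\tau_h,a_h,x_h)$.
- **Type III**, of mass $1/(Hm)$ for each basis index $(h,j)$, records $\tau_h$ and a sign $\epsilon$ with mean $G^\theta_h(\tau_h)\cdot\bar M_{h,j}/\beta$.

Let $\omega$ be the measure obtained by replacing all probabilities of actions and signs by one. It does not depend on $\theta$ and has mass at most $3(2A)^H$. The measure of $\theta$ has a density $Q_\theta\in[0,1]$ with respect to $\omega$, and we write $dQ_\theta=Q_\theta\,d\omega$. Define $Q_\rho$ and $v_\rho$ by averaging over $\rho$. Put $Q^+=Q+(2A)^{-H}/K$.

With $u_h=u_h(\tau_h,a_h,x_h)$, define a loss $\ell$ on the three types, respectively, by
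$$\sum_h\epsilon_h\langle u_h,\hat M_h-\bar M_h\rangle,\qquad\epsilon_h\langle u_h,\hat M_h-\bar M_h\rangle,\qquad Hm\beta\,\epsilon\,\bar c_{h,j}(\tau_h).\tag{3.8}$$
Given $\tau_h$, types I and II together give $(a_h,x_h)$ the weight $\pi_\theta\tilde p$. Hence
$$\int\ell\,dQ_\theta=\sum_h\mathbb E^0_{\pi_\theta}\big[G^\theta_h(\tau_h)\cdot\hat M_h\bar c_h(\tau_h)\big].\tag{3.9}$$
Let $\bar\ell$ be $\ell$ clipped to $[-1/\lambda,1/\lambda]$.

In round $k$, given a positive function $\nu_k$, we choose a finitely supported $\rho_k$ on $\mathcal C$ such that
$$\int(Q_\theta-Q_{\rho_k})\log\frac{Q^+_{\rho_k}}{\nu_k}\,d\omega\ \ge\ \frac{\lambda(v_\theta-v_{\rho_k})}{2\gamma}-\frac1K\qquad\text{for all }\theta\in\mathcal C.\tag{3.10}$$
Such a choice exists. Write $\mathrm{KL}(\nu\|\nu')=\int(\nu\log(\nu/\nu')-\nu+\nu')\,d\omega$. Then (3.10) is approximate first-order optimality for $\mathrm{KL}(Q_\rho^+\|\nu_k)-\lambda v_\rho/(2\gamma)$. This objective is bounded below and has uniformly bounded second derivatives along segments, so every sufficiently accurate minimizer satisfies (3.10).

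**Algorithm 1.**

1. Compute $\theta_0$ and $\kappa$. Set $\nu_1=(2A)^{-H}$.
2. For $k=1,\dots,K$:
   - Choose $\rho_k$ by (3.10) and calibrate every step.
   - If a basis grows, update $\mathcal C$, extend $\nu_k$ by $(2A)^{-H}$ to the new component, and restart round $k$.
   - Compute (3.7) and the loss $\ell_k$, and set $\nu_{k+1}=Q^+_{\rho_k}\exp(-\lambda\bar\ell_k)$.
3. Output the uniform mixture of $\pi_{\rho_1},\dots,\pi_{\rho_K}$.

The algorithm aborts if a basis exceeds $m$ elements, a calibration exceeds $P^{18}$ passes, or an operation is undefined.

## 4 Theoretical Results

Section 4.1 states the upper and lower bounds. Section 4.2 reduces the upper bound to three lemmas.

### 4.1 Sample Efficiency

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $0.8$. For any $\delta\in(0,1)$, repetition and validation raise this probability to $1-\delta$. The total number of episodes is
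$$\tilde O\Big(\frac{H^4\gamma^2qdA}{\varepsilon^2}+\frac{(qAH)^C\gamma^2\sqrt d}{\varepsilon^2}+(qdAH)^C\gamma^2\Big),\tag{4.1}$$
where $C$ is an absolute constant.

**Theorem 4.2.** There are absolute constants $c',C'>0$ with the following property. Let $L=\lceil C'\log(qdAH\gamma)\rceil$, and suppose that $q\ge3$, $\min\{H,\gamma\}\ge C'L$ and $d\ge C'qAL$. For every $\varepsilon\in(0,1]$ there is a class satisfying Assumptions 2.1 and 2.2 such that any algorithm that is $\varepsilon$-optimal with probability at least $1/2$ on all its members needs a budget of
$$c'\,\frac{H^4\gamma^2qdA}{L^4\varepsilon^2}$$
episodes. This class also satisfies Assumptions 2.1 and 2.2 of Cai et al. (2022), with $d_s=O(qA)$ and $d_o=O(qd)$.

Under the conditions of Theorem 4.2, the two bounds match up to logarithmic factors whenever $d\ge(qAH)^{2C}$ and $\varepsilon\le(qdAH)^{-C/2}$.

In the parameters of Cai et al. (2022), the leading term of (4.1) is at most $\tilde O(H^4Ad_s^2d_o\gamma^2/\varepsilon^2)$. This improves (1.1) by the factor $HA^5d_o^2\gamma^4/\alpha_{\mathcal K}^2$. Our optimality claim concerns $(H,\gamma,q,d,A,\varepsilon)$. We do not claim that the conversion to $d_s$ is tight.

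### 4.2 Proof Sketch

The first lemma shows that the substitute coordinates reproduce the true Bellman error. Appendix D.1 defines decreasing events $\mathcal G_k$, determined by the end of the calibrations of round $k$, on which all estimates and tests so far are accurate.

**Lemma 4.3 (Calibration).** We have $\mathbb P(\mathcal G_K)\ge0.95$. On $\mathcal G_k$ the algorithm does not abort through round $k$. Moreover, at every step of that round, with $\pi=\pi_{\rho_k}$,
$$\big|\mathbb E^*_\pi[\bar G\cdot p^*]-\mathbb E^0_\pi[\bar G\cdot M\bar c]\big|\le\eta,\qquad\|\mathbb E^*_\pi u-\hat\Lambda M\|\le P^{O(1)}\eta',\tag{4.2}$$
and there is a self-adjoint operator $\Lambda$ with
$$\|\hat\Lambda-\Lambda\|\le\frac\alpha2,\qquad\Lambda\succeq\mathbb E^0_\pi\sum_a\int\pi(a\mid\tau,o)\,\tilde p\;u\otimes u\,dx.\tag{4.3}$$

The second lemma controls the loss. Its bias is small for the true model even if $\pi_{\rho_k}$ rarely imitates the optimal policy, because (3.1) holds for arbitrary coordinates.

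**Lemma 4.4 (Accuracy).** Let $\mathbb E_k$ be the conditional expectation over the data used in (3.7) in round $k$. On $\mathcal G_k$,
$$\Big|\mathbb E_k\int\bar\ell_k\,dQ_{\theta^*}\Big|\le\eta,\qquad\Big|\mathbb E_k\int\bar\ell_k\,dQ_{\rho_k}-\frac{v_{\rho_k}-v(\theta^*,\pi_{\rho_k})}{2\gamma}\Big|\le(H+1)\eta,$$
$$\mathbb E_k\int\bar\ell_k^{\,2}\,dQ_{\rho_k}=O(HK\eta^2/\iota).$$

The third lemma shows that choosing among all candidate models costs only $O(H\iota)$ in entropy, however large $\Theta$ is.

**Lemma 4.5 (Regret).** On $\mathcal G_{k'}$,
$$\sum_{k\le k'}\Big(\frac{v_{\theta^*}-v_{\rho_k}}{2\gamma}+\int\bar\ell_k\,d(Q_{\rho_k}-Q_{\theta^*})\Big)\le\frac{19H\iota}\lambda+\lambda\sum_{k\le k'}\int\bar\ell_k^{\,2}\,dQ_{\rho_k}.$$

Together the lemmas bound the average normalized suboptimality by $O(\gamma H\eta)$. Appendix C gives the details.

## 5 Learning Coordinates via Inner Products

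This section constructs the test used in Section 3.2. Fix a step, a policy $\pi$, and a basis of at most $m$ instruments bounded by $P^{10}$. Define
$$\Phi_f(c)=\|w(f)-Mc\|^2+\eta'^2|c|^2.$$
Its minimizer is $\Gamma w(f)$, where $\Gamma=(M^\top M+\eta'^2I)^{-1}M^\top$ and $\|\Gamma\|\le1/\eta'$.

Draw two independent batches of $n_2=\lceil K^7\sqrt d\log(1/\zeta)/\eta^2\rceil$ direct samples for $\pi$ and for each basis instrument. The episodes for $\pi$ serve all $f$ at once. From the two sets of empirical moments, form
$$\hat\Phi_f(c)=\big\langle w^{(1)}(f)-M^{(1)}c,\ w^{(2)}(f)-M^{(2)}c\big\rangle+\eta'^2|c|^2.$$
If $\hat\Phi_f$ has a unique minimizer, with value at most $2\eta'^2$, return it as $\hat c(f)$. Otherwise declare $f$ new.

**Lemma 5.1.** Suppose that (3.5) holds. For each fixed $f$ with $|f|\le P^{10}$, the following holds with probability at least $1-\zeta^3$. If $f$ is declared new, then $\min\Phi_f\ge\eta'^2$. Otherwise $\Phi_f(\hat c(f))\le3\eta'^2$ and $|\hat c(f)-\Gamma w(f)|\le1/K$.

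*Proof.* Let $\Xi_i$ and $\Xi_i'$ be the errors of the empirical moments in the two batches. Along a fixed unit vector, a direct sample is bounded by $P^{O(1)}\sqrt d$ and has variance at most $P^{O(1)}$ by (3.5). Also $n_2\ge d\log(1/\zeta)$. Bernstein's inequality therefore bounds the error along that vector by
$$s=P^{O(1)}\sqrt{\log(1/\zeta)/n_2}$$
outside probability $\zeta^4$.

Apply this along orthonormal bases of $\mathcal P^*_h$ and $\mathcal H$. Then condition on the first batch and apply it along each $\Xi_i$. Outside probability $\zeta^3$, every error has a projection on $\mathcal P_h^*$ of norm at most $\sqrt q\,s$, and $|\langle\Xi_i,\Xi'_j\rangle|\le\sqrt{dA}\,s^2$.

Put $w=w(f)-Mc\in\mathcal P^*_h$, $y=(-c,1)$ and $\xi'=1/(8K^2)$. Then
$$\begin{aligned}|\hat\Phi_f(c)-\Phi_f(c)|&\le2\sqrt q\,s\|w\|\|y\|_1+\sqrt{dA}\,s^2\|y\|_1^2\\&\le\xi'\|w\|^2+(q/\xi'+\sqrt{dA})(m+1)s^2|y|^2\le\xi'\big(\Phi_f(c)+\eta'^2\big).\end{aligned}$$
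Thus $\hat\Phi_f$ is a coercive quadratic, and both claims about the values of $\Phi_f$ follow. When $f$ is not new, we also obtain
$$\eta'^2|\hat c(f)-\Gamma w(f)|^2\le\Phi_f(\hat c(f))-\min\Phi_f\le8\xi'\eta'^2.\qquad\square$$

## A Examples: The Setting of Cai, Yang and Wang

Cai et al. (2022) assume that the transition densities, and the densities of $s_h$ given $o_{h+1}$ under a fixed action, lie in the convex hull of $d_s$ functions $\psi$. They assume that the laws of three consecutive observations under two fixed actions lie in the convex hull of $d_o$ functions. Their left inverses act on all of $\mathrm{span}(\psi)$.

**Lemma A.1.** These conditions imply Assumptions 2.1 and 2.2 with $q\le d_s$ and $d\le(d_s+1)d_o$.

*Proof.* Only the existence of $W$ needs an argument. Choose at most $d_o$ triple laws that span all triple laws. Each factors through the state at its middle step. So integrating it against bounded functions of its first observation gives a space of dimension at most $d_s$. Let $W$ be the span of these spaces and of the marginals of the chosen laws on their first two observations. The marginals cover the case $h=1$.

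Let $h\ge2$. By importance weighting against the uniform policy, it suffices to treat deterministic policies. Let $\varphi$ be the density of $s_{h-1}$, and let $F_{a,a'}(x\mid s)$ be the density of $x_h$ given $s_{h-1}=s$ under actions $a,a'$.

The left inverse at step $h$ expresses $F_{a,a'}(x\mid s)$ as a linear functional of the density of $o_h$ given $(s,a)$. The condition on states given the next observation then gives $\varphi(\cdot)F_{a,a'}(x\mid\cdot)\in\mathrm{span}(\psi)$. The left inverse at step $h-1$ yields
$$\varphi(s)F_{a,a'}(x\mid s)=\int z_{h-1}(s,o)\,T_{a,a'}(o,x)\,do,$$
where $T_{a,a'}$ is the law of $(o_{h-1},x_h)$.

Component $a'$ of a moment is obtained by integrating the left side against the bounded function $\mathbb E[f\mathbf 1\{a_{h-1}=a\}\mid s_{h-1}=s]$ and summing over $a$. It therefore lies in $W$. $\square$

For their linear kernel POMDPs with $d_e$ emission features, we may take $d=d_e^2$, whereas their construction gives $d_o=d_e^3$. The factor $d_e^9$ in (1.1) thus becomes $d_e^2$ in our leading term.

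## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $U_h(\tau,s)$ be the expectation of $R$ when $(\theta,\pi)$ is continued from history $\tau$ and state $s_h=s$. Put $V_1=\mathbb E^\theta_\pi R$, $V_{H+1}=R$, and
$$V_h(\tau,o)=\int z_h^\theta(s,o)U_h(\tau,s)\,ds\qquad(2\le h\le H).$$
All these functions are bounded by $\gamma$. Set $g_h(\tau,a,x)=\big(V_h(\tau,o)-V_{h+1}((\tau,o,a),o')\big)/(2\gamma)$. Summing along a trajectory gives (3.2).

Every $w\in\mathcal P_h^\theta$ is the tuple of pair laws generated by a signed state density $\varphi\in\mathcal F^\theta_h$. By Assumption 2.2 at step $h$, the contribution of $V_h$ to $2\gamma\,G_h(\tau)\cdot w$ is $\int\varphi(s)U_h(\tau,s)\,ds$. For $h=1$ this holds because $\varphi$ is a multiple of $\mu^\theta$. By Assumption 2.2 at step $h+1$ and the tower property, the contribution of $V_{h+1}$ is the same. For $h=H$ this holds by the definition of $U_H$. This proves (3.1). $\square$

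### B.2 Proof of Lemma 3.2

Use the norm given by the first part of Lemma F.1 for an arbitrary $\kappa_0$. Put $t_1=t/(4\gamma HdA)$ and $\beta_0=t_1/(3\sqrt m)$. Keep a list of instruments, each estimated by direct samples to accuracy $\beta_0$. A model $\theta$ *survives* if every estimate is within $\beta_0$ of the corresponding $\mathcal P^\theta_h$. When the estimates are accurate, $\theta^*$ survives.

Suppose that two survivors differ by more than $t$ in the expectation of some $R$ under some $\pi$. For both models and every $h$, add the instruments $f_i=G_h(\tau)\cdot w_i$, where $(w_i)$ is an orthonormal basis of $\mathcal H$. They are bounded by one by (3.4). Repeat until no such pair remains, and output a survivor.

In each iteration, (3.2) gives $|\mathbb E^*_\pi[G_h\cdot p_h^*]|>t/(4\gamma H)$ for one of the two models, say $\theta$, and some $h$. Let $\Pi$ project onto the orthogonal complement of $\mathcal P^\theta_h$. By (3.1), this expectation equals $\sum_i\langle w_i,\Pi w^*_h(\pi,f_i)\rangle$. Hence some added moment is farther than $t_1$ from $\mathcal P^\theta_h$. Mark it.

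All earlier moments at step $h$ are within $2\beta_0$ of $\mathcal P_h^\theta$. Since $\beta_0+2\beta_0\sqrt m\le t_1$, the first $m+1$ marked moments of any step would satisfy the hypothesis of Lemma F.2 at scale $\beta_0$. So there are at most $Hm$ iterations, and we stop after that many in any case.

A direct sample of $f_i$ has squared norm at most $2dA^2$. Chebyshev's inequality and a union bound give the stated number of episodes. $\square$

## C Proof of Theorem 4.1

Apply Lemma 4.5 to the last round $k'$ for which $\mathcal G_{k'}$ holds, and take expectations. The event $\mathcal G_k$ is determined before the data in (3.7) are drawn. Lemma 4.4 and $\lambda=\iota/(K\eta)$ therefore give
$$\mathbb E\sum_{k=1}^K\mathbf 1_{\mathcal G_k}\frac{v_{\theta^*}-v(\theta^*,\pi_{\rho_k})}{2\gamma}=O(KH\eta).$$
The summands are nonnegative. By Markov's inequality and Lemma 4.3, with probability at least $0.8$ the output loses $O(\gamma H^2\eta)$ in total reward. This is at most $\varepsilon/2$ for large $C_2$.

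To amplify the probability, run the algorithm $O(\log(2/\delta))$ times, evaluate every output to accuracy $\varepsilon/4$, and keep the best. By Hoeffding's inequality, the evaluation takes $\tilde O(H^2/\varepsilon^2)$ episodes.

It remains to count the episodes of one run.

- The estimators (3.7) use at most $2Kn\le2\iota D/\eta^2+2KHm$.
- The stored estimates use at most $Hmn_1\le d/\eta^2+Hm$.
- There are at most $(K+Hm)HP^{18}\le K^2$ passes, each using at most $2(m+1)n_2$.
- The pilot uses $(Pd)^{O(1)}K^4\gamma^2$.

Since $\eta^{-2}\le C_2^2H^4\gamma^2/\varepsilon^2+K^2d^2$, the sum is bounded by (4.1). $\square$

## D Proofs for Section 4.2

### D.1 Proof of Lemma 4.3

**The good events.** Let $\mathcal G_k$ be the event that the following hold up to the end of the calibrations of round $k$, or up to an earlier abort.

1. The pilot satisfies Lemma 3.2.
2. Every stored estimate satisfies
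$$\|\bar M_j-M_j\|\le\beta,\qquad\sum_a\int(\bar M_j-M_j)_a^4/\kappa^3\le P^{O(1)}\eta^4.\tag{D.1}$$
3. In every pass, the conclusion of Lemma 5.1 holds for types 1 and 2, for the selected instrument, and for types 3 and 4 outside a set of points of $\kappa$-mass at most $\zeta^2$.

The cap on passes gives $|c|\le\xi P^{18}=P^{10}$. Thus every tested instrument has $|f|\le P^{10}$ and $\mathbb E^0_\pi f^2\le1$. Under the first condition, it follows that $\mathbb E^*_\pi f^2\le2$. Hence $\mathbb E\|\bar M_j-M_j\|^2\le4dA^2/n_1\le4A^2P\eta^2$.

A mean of $N$ independent centered variables, bounded by $B$ and of variance at most $V$, has fourth moment at most
$$3V^2/N^2+B^4/N^3.\tag{D.2}$$
Apply this to $\langle\bar M_j-M_j,e_{a,x}\rangle$, for which $B,V\le P^{O(1)}d$ by (3.5). The result is at most $P^{O(1)}\eta^4$ because $d\eta^2\le1$. Integrate over $\kappa$ and use Markov's inequality. The second condition then fails with probability at most $0.02$.

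In one pass, the points at which Lemma 5.1 fails have expected $\kappa$-mass at most $P\zeta^3$. This mass is at most $\zeta^2$ outside probability $P\zeta$. In that case the selected point lies among them with probability at most $\zeta$. Over at most $K^2$ passes, the third condition fails with probability at most $0.01$. So $\mathbb P(\mathcal G_K)\ge0.95$.

**Termination.** Work on $\mathcal G_k$. By (D.1), $\theta^*\in\mathcal C$. Lemmas 5.1 and F.2 show that no basis exceeds $m$ elements.

Put $c^*(\tau)=\Gamma p^*(\tau)$, so that $\mathbb E^*_\pi[fc^*]=\Gamma w(f)$. Define
$$\Psi(c)=2\,\mathbb E^*_\pi[c^\top c^*]-\mathbb E^0_\pi|c|^2,\qquad\Delta(f)=\Gamma w(f)-\mathbb E^0_\pi[fc].$$
Each update increases $\Psi$ by at least $2\xi(2\xi-1/K)-\xi^2\ge\xi^2$.

At every update and at termination, no instrument of type 1 is new. Lemma 5.1 then gives $|\Gamma w(f_j^{(1)})|\le2$, and so
$$0\le\Psi(c)\le4m\max\{1,\sigma\}-\sigma^2\le4m^2.$$
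Thus there are at most $4m^2/\xi^2+2\le P^{18}$ passes, and $\sigma\le4m$ at termination.

At termination, outside an exceptional set of points of mass at most $2\zeta$, every instrument of type 2–4 satisfies
$$|\Delta(f)|\le3\xi,\qquad\|(I-M\Gamma)w(f)\|\le2\eta',\qquad\|w(f)-M\hat c(f)\|\le2\eta'.\tag{D.3}$$
By (3.3), each integrand below is at most $P^{O(1)}d^2\kappa/\eta'$ for unit test tuples. The exceptional set therefore contributes at most $\eta'$ to each displayed sum of integrals.

Let $\Omega_a(x)^2=\sum_iw_{i,a}(x)^2$ for an orthonormal basis $(w_i)$ of $\mathcal P^*_h$. Then
$$|w_a(x)|\le\|w\|\,\Omega_a(x)\quad(w\in\mathcal P_h^*),\qquad\sum_a\int\Omega_a^2/\kappa\le q.\tag{D.4}$$

**The Bellman error.** By linearity,
$$\begin{aligned}\mathbb E^*_\pi[\bar G\cdot p^*]-\mathbb E^0_\pi[\bar G\cdot M\bar c]={}&\sum_a\int\big((I-M\Gamma)w(f^{(3)}_{a,x})\big)_a(x)\,dx+\beta\sum_j\Delta_j(f_j^{(2)})\\&+\sum_a\int\big((M-\bar M)\Delta(f^{(3)}_{a,x})\big)_a(x)\,dx+\mathbb E^0_\pi[\bar G\cdot M(c-\bar c)].\end{aligned}$$
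By (D.3) and (D.4), the first term is at most $2\eta'\sqrt{qA}+\eta'$ in absolute value. By (D.1) and (D.3), the next two total at most $3\xi\beta m(1+\sqrt A)+\eta'$. Since $|\bar G\cdot M_j|\le2\beta$ and $|c-\bar c|\le|c|^2/b$, the last is at most $32\beta m^{5/2}/b$. The sum is at most $\eta$.

**The operator.** Define $\Lambda$ by (3.6) with $\mathbb E^0_\pi[fc]$ in place of $\hat c(f)$. Explicitly,
$$\langle M',\Lambda M''\rangle=\mathbb E^0_\pi\sum_a\int\pi(a\mid\tau,o)\frac{(M'\bar c)_a(x)\,(M''c)_a(x)}{\tilde p(\tau,a,x)}\,dx.$$
The vector $c(\tau)$ equals $\bar c(\tau)$ times a scalar that is at least one. So $\Lambda$ is self-adjoint and satisfies the lower bound in (4.3). The rule for flagging and the Cauchy–Schwarz inequality give
$$\|\hat\Lambda-\Lambda\|\le2bH\sqrt m\,\xi+\eta'\le\alpha/2.$$
In particular, (3.7) is well defined.

Finally, $\langle M',\mathbb E^*_\pi u\rangle$ equals the right side of (3.6) with $w(f)$ in place of $M''\hat c(f)$. Hence (D.3) and (D.4) give $\|\mathbb E^*_\pi u-\hat\Lambda M\|\le2bH\sqrt{mq}\,\eta'+\eta'$. $\square$

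### D.2 Proof of Lemma 4.4

Omit the index $k$. Put $S_h=\Lambda_h+\alpha I$ and $T_h=(\hat\Lambda_h+\alpha I)^{-1}$. By (4.3), $\|S_h^{1/2}T_hS_h^{1/2}\|\le2$. Decompose
$$\hat M_h-\bar M_h=(M_h-\bar M_h)+N_h+B_h,$$
$$N_h=T_h\big(\hat u_h-\mathbb E^*_\pi u_h+\alpha(\tilde M_h-M_h)\big),\qquad B_h=T_h(\mathbb E^*_\pi u_h-\hat\Lambda_hM_h).$$
The noise $N_h$ is centered, and $\|B_h\|\le P^{O(1)}\eta'$ by (4.2). Split $\ell=\ell^S+\ell^N+\ell^B$ accordingly, assigning the loss of type III to $\ell^S$.

**Bias.** Let $Q$ be $Q_\rho$ or $Q_{\theta^*}$. On types I and II, the pair $(a_h,x_h)$ has density at most $2P\kappa$ under $Q$. On type III, $|\ell|\le P^{O(1)}\eta$. With (D.1), this gives
$$\int(\ell^S)^4dQ\le P^{O(1)}\eta^4,\qquad\int(\ell^B)^2dQ\le P^{O(1)}\eta'^2.\tag{D.5}$$

At a fixed point, $\ell^N$ is a sum of at most $P$ means, each of at least $n/P$ independent centered variables. By (3.5), these variables have magnitude and variance at most $P^{O(1)}d$. Since $n\ge d^2$ and $d/n\le K\eta^2$, (D.2) gives $\mathbb E_k(\ell^N)^4\le P^{O(1)}K^2\eta^4$.

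The clipping error at $z$ is a 1-Lipschitz function of $z$ and is at most $\lambda^3z^4$ in absolute value. Therefore
$$\Big|\mathbb E_k\int\bar\ell\,dQ-\int\ell^SdQ\Big|\le\lambda^3\,\mathbb E_k\int(\ell^S+\ell^N)^4dQ+2\int|\ell^B|\,dQ\le\frac{P^{O(1)}\eta}K\le\eta.$$

The integral of $\ell^S$ is given by (3.9) with $M$ in place of $\hat M$. For $\theta^*$ it vanishes by (3.1). For $\rho$ it is within $H\eta$ of $(v_\rho-v(\theta^*,\pi_\rho))/(2\gamma)$, by (4.2) and (3.2). This proves the first two claims.

**Second moment.** By (4.3), the operators $\int u_h\otimes u_h\,dQ_\rho$ and $\mathbb E^0_\pi[u_h\otimes u_h]$ are both at most $S_h$. The space of tuples has dimension at most $mAd$. Comparing with the pilot, we obtain
$$\int\|u_h\|^2_{S_h^{-1}}dQ_\rho\le mAd,\qquad\mathbb E^*_\pi\|u_h\|^2_{S_h^{-1}}\le mAd+1.\tag{D.6}$$
Also $\mathbb E_k\|\tilde M_h-M_h\|^2\le P^2d/n$. It follows that
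$$\mathbb E_k\|N_h\|_{S_h}^2\le4(mAd+1+\alpha P^2d)/n\le12D/n.$$
Thus type II contributes $O(HD/n)$ to $\mathbb E_k\int(\ell^N)^2dQ_\rho$. So does the part of type I that comes from direct samples, since these are independent across steps.

The on-policy part of type I needs more care, because its samples are shared across steps. Fix a point $y$ of type I and put $w_h=\epsilon_hT_h^\top u_h(y)$. The variance in question is at most $\mathbb E^*_\pi Z^2/n$, where
$$Z=\sum_h\langle w_h,u_h(\tau_h,a_h,x_h)\rangle.$$
Since $|Z|\le P^{O(1)}d$, we have $\mathbb E^*_\pi Z^2\le\mathbb E^0_\pi Z^2+1$.

Let $\bar u_h=\mathbb E^0_\pi[u_h\mid\tau_h]$. By (3.4) and $p^0\le\tilde p$, we have $\|\bar u_h\|\le b$. The variable $u_h$ is determined by the trajectory up to $o_{h+1}$. Under the pilot, the variables $u_h-\bar u_h$ are therefore martingale differences along the odd steps, and also along the even steps. Hence
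$$\mathbb E^0_\pi Z^2\le4\sum_h\|w_h\|_{S_h}^2+2H\sum_h\mathbb E^0_\pi\langle u_h(y),T_h\bar u_h\rangle^2.$$

Integrate over $y$ with respect to $Q_\rho$. By (D.6), the first term gives at most $16HmAd$. The second gives at most $8H^2b^2/\alpha\le P^{14}$. Together with (D.5) and $|\bar\ell|\le|\ell|$,
$$\mathbb E_k\int\bar\ell^{\,2}dQ_\rho\le O(HD/n)+P^{O(1)}\eta^2=O(HK\eta^2/\iota).\qquad\square$$

### D.3 Proof of Lemma 4.5

Write $Q_*=Q_{\theta^*}$ and $Q_k=Q_{\rho_k}$. Since $\theta^*\in\mathcal C$, the three-point identity for $\mathrm{KL}$ and (3.10) give
$$\mathrm{KL}(Q_*^+\|Q_k^+)\le\mathrm{KL}(Q_*^+\|\nu_k)-\frac{\lambda(v_{\theta^*}-v_{\rho_k})}{2\gamma}+\frac1K.$$
The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives
$$\mathrm{KL}(Q_*^+\|\nu_{k+1})\le\mathrm{KL}(Q_*^+\|Q_k^+)-\lambda\int\bar\ell_k\,d(Q_k-Q_*)+\lambda^2\int\bar\ell_k^{\,2}dQ_k+\frac3K.$$
The last term accounts for the constant added in $Q_k^+$.

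When a component of mass $s$ is initialized, it adds at most $2s\log(2(2A)^H)+s\le5sH\iota$ to the divergence. All masses sum to at most three. Summing over $k$ and using $\mathrm{KL}\ge0$ completes the proof. $\square$

## E Proof of Theorem 4.2

Put
$$q_0=\lfloor q/3\rfloor,\quad d_0=\lfloor d/40\rfloor,\quad T=\Big\lfloor\frac{H/2-1}{2L}\Big\rfloor,\quad\varsigma=\frac6\gamma,\quad p=\frac{32\varepsilon}{HT},\quad n_0=\Big\lfloor\frac1{64L^2p^2\varsigma^2}\Big\rfloor.$$
For large $C'$ we have $T\ge H/(8L)$, $pT\le1/4$ and $L\varsigma\le1/20$. We show that $N\le q_0d_0An_0/5$ episodes do not suffice, which gives the stated bound.

### E.1 The Instances

An episode has one dummy step, then $T$ locks of $L$ stages each, and then at least $H/2$ terminal steps. A hidden *flag* is idle, live or won, and starts idle. Each step inside a lock emits a *reading*. It equals the flag with probability $\varsigma$ and is otherwise uniform on the three values.

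Each stage has its own password table $\chi:[q_0]\times[d_0]\to[A]$ and takes two steps.

1. The first step shows a uniform lane $i\in[q_0]$ and ignores the action.
2. With probability $1/2$, the second step draws a uniform password $z$ and shows the tag $(i,z)$. Otherwise it shows a uniform context $j\in[d_0]$, and the password is $z=\chi(i,j)$. A live flag becomes idle unless the action equals $z$.

At the start of a lock, an idle flag becomes live with probability $p$. At its end, a live flag becomes won, and then an idle flag becomes won with probability $1/(2T)$. A won flag never changes. Each terminal step shows whether the flag is won, and pays one if so.

Draw all table entries independently and uniformly. Let $f_{i,z}$ be the fraction of contexts with $\chi(i,j)=z$. By a Chernoff bound, with probability at least $0.99$ we have $f_{i,z}\le2/A$ for all stages, lanes and passwords. Let $\Theta$ consist of the instances with this property.

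**Verification of the assumptions.** Use the states $(\text{flag},i)$ and $(\text{flag},i,z)$ in the two steps of a stage. Given $i$, draw $z$ with probability $(1/A+f_{i,z})/2$. The second state emits its tag with probability $1/(1+Af_{i,z})\ge1/3$. Otherwise it emits a uniform context among those with $\chi(i,j)=z$. This reproduces the process above. A state that does not belong to the current step emits its own name and copies the transitions of one that does.

There are $O(qA)$ states, and the transition rank is at most $3q_0\le q$. The reading channel has an inverse of norm at most $2/\varsigma$. Using only tags at password steps, we obtain left inverses on all state vectors with norm at most $6/\varsigma=\gamma$.

Lanes, tags and contexts have a fixed law and are independent across stages. All pair laws therefore lie in a fixed space of dimension at most $15(d_0+q_0A)+16\le d$. Each triple law is a mixture of $O(qd)$ fixed laws. These specify the readings, the terminal outputs, and the lane and tag or context of one stage, and leave the other coordinates random. With one-hot $\psi$, the assumptions of Cai et al. (2022) also hold.

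### E.2 The Silent Process

We help the learner by revealing, after each lock, whether the flag is won. A reading multiplies the odds of live against idle by at most $1+4\varsigma$, and $(1+4\varsigma)^{2L}\le3/2$. So, given the tables and the past, the probability of a live flag is always at most $2p$. It is zero after a wrong password in the current lock.

In the *silent* process, a flag that is live at the end of a lock becomes idle instead of won. An episode *clears* a lock if it enters all $L$ passwords correctly, whatever the flag.

**Lemma E.1.** In the silent process with random tables, any learner clears a given lock in a given episode $k\le N+1$ with probability at most $2\cdot0.9^L$.

*Proof.* Condition on all lanes, tags and contexts, which are independent of the tables. Mark the at most $L$ table entries that this lock uses in episode $k$. In a *reference* process, the password of a marked entry is treated as wrong the first $n_0$ times it is entered there.

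The two processes have the same conditional observation laws, except at no more than $2L^2n_0$ readings. At such a reading, the two laws differ by at most $2p\varsigma$ in two entries, and all entries are at least $1/4$. Their $\chi^2$-divergence is thus at most $32p^2\varsigma^2$. Under the reference process, the likelihood ratio consequently has second moment at most
$$(1+32p^2\varsigma^2)^{2L^2n_0}\le e.$$

The reference process consults a marked entry only to ask whether it equals an action that has been entered there more than $n_0$ times. Let $V_l$ count the earlier visits to the marked entry of stage $l$. Including the action of episode $k$, at most $V_l/n_0+1$ distinct values are tried. After $i$ failures, a new value is correct with conditional probability $1/(A-i)$. Hence all marked entries are found with probability at most $\prod_l(V_l/n_0+1)/A$, the product running over stages with a marked entry.

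Now remove the conditioning. The stages are independent, each shows a context with probability $1/2$, and $V_l$ has mean at most $N/(2q_0d_0)\le An_0/10$. The reference probability of clearing is therefore at most
$$\Big(\frac12+\frac12\Big(\frac1{10}+\frac12\Big)\Big)^L=0.8^L.$$
By the Cauchy–Schwarz inequality, the silent probability is at most $\sqrt{e\cdot0.8^L}\le2\cdot0.9^L$. $\square$

### E.3 Completion of the Proof

In the silent process every policy wins with probability $v_0=1-(1-1/(2T))^T\le1/2$. In the true process, a policy that knows the tables wins with probability
$$1-(1-p)^T(1-v_0)\ge v_0+pT/4.$$

Let $X$ be the expected number of locks that the output policy clears in a silent episode, given that policy and the tables. Couple the two processes until a flag is live at the end of a lock. This shows that the true winning probability is at most $v_0+2pX$. If $X\le T/16$, the policy loses at least $(H/2)(pT/8)=2\varepsilon$. When training uses the silent process, Lemma E.1 gives $\mathbb P(X>T/16)\le32\cdot0.9^L$.

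It remains to compare the two kinds of training. Their conditional laws differ only in the revealed indicator after a cleared lock. There the two probabilities of winning lie in $[1/(2T),3/4]$ and differ by at most $2p$, so the Kullback–Leibler divergence is at most $32Tp^2$. By the chain rule and Lemma E.1, the total divergence from silent to true training is at most
$$64NT^2p^2\,0.9^L\le T^2qdA\gamma^2\,0.9^L\le0.01$$
for large $C'$. By Pinsker's inequality, the learner succeeds with probability at most $0.1$ on average over the tables. Since $\Theta$ has probability at least $0.99$, the learner succeeds with probability below $1/2$ on some member of $\Theta$. $\square$

## F Auxiliary Lemmas

The first lemma combines a variant of the change of density of Lewis (1978) with the spanners of Awerbuch and Kleinberg (2008).

**Lemma F.1.** For every positive probability density $\kappa_0$, there is a probability density $\kappa\ge\kappa_0/2$ satisfying the second inequality of (3.3). Given $\theta_0$, one can choose $\kappa_0$ so that the first inequality also holds.

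*Proof.* Let $\phi$ be a vector of basis functions of $W$, of length $d'\le d$. Over positive definite matrices $X$, minimize
$$\int\tilde\kappa-\frac{\log\det X}{2d'},\qquad\tilde\kappa=(\phi^\top X\phi+\kappa_0^2)^{1/2}.$$
The integral is at least a positive multiple of $\|X\|^{1/2}$, so a minimizer exists. Stationarity gives $\int\phi\phi^\top/\tilde\kappa=X^{-1}/d'$. Hence $\int\tilde\kappa=1+\int\kappa_0^2/\tilde\kappa\le2$. For $w=y^\top\phi$,
$$w^2\le(y^\top X^{-1}y)(\phi^\top X\phi)\le d'\tilde\kappa^2\int w^2/\tilde\kappa.$$
Normalizing $\tilde\kappa$ proves the first claim.

For each $h$, choose a basis among the vectors $p^0_h(\tau)$ whose absolute determinant is at least half the supremum. By Cramer's rule, every $p_h^0(\tau)$ has coefficients of magnitude at most two in this basis. Let $\kappa_0$ be the average of the at most $qAH$ densities in these bases and one positive density. Then $p^0_h\le2(qAH+1)\kappa_0\le P\kappa$. $\square$

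The second lemma is the usual determinant argument (Abbasi-Yadkori et al., 2011).

**Lemma F.2.** Let $w_1,\dots,w_N$ have norm at most $B$ and lie in a Hilbert space of dimension at most $q$. Suppose that, for some scale $s>0$ and every $k$,
$$\min_c\Big(\big\|w_k-\sum_{j<k}c_jw_j\big\|^2+s^2|c|^2\Big)\ge s^2.$$
Then $N\le2q+2q\log_2(1+B^2/s^2)$. In Appendices B.2 and D.1 this bound is at most $m$.

*Proof.* Let $V_k=s^2I+\sum_{j<k}w_j\otimes w_j$. The minimum equals $s^2\|w_k\|^2_{V_k^{-1}}$, so $\det V_{k+1}\ge2\det V_k$. Comparing the determinant with the trace gives
$$2^{N/q}\le1+\frac{NB^2}{qs^2}\le\Big(1+\frac Nq\Big)\Big(1+\frac{B^2}{s^2}\Big).$$
The bound follows from $1+y\le2^{1+y/2}$ for $y\ge0$. In both applications, $\log(1+B^2/s^2)=O(\iota+\log C_0)$ once $C_1$ and $C_2$ are fixed. A sufficiently large $C_0$ therefore gives the last claim. $\square$
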